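\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\trans}{\mathsf T}
\newcommand{\norm}[1]{\lVert#1\rVert_2}

\title{Periodic Counterexamples to $R$-Superlinear Convergence of Cyclic
Steepest Descent Are Dense for $3\le d<2m$ Distinct Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cyclic steepest descent, one exact line-search stepsize serves for $m$
successive iterations. On a strictly convex quadratic whose Hessian has $d<2m$
distinct eigenvalues, the method converges $R$-superlinearly from almost every
initial point. Li and Wang nevertheless found, for one $3\times3$ Hessian, a
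linearly convergent periodic orbit with no vanishing spectral component. We
prove that such orbits are dense for every Hessian and cycle length with
$3\le d<2m$. In this range, for every nonempty open set and all large $p$, at
least a constant multiple of $(d-1)^p$ such orbits of least period $p$ start in
the set. They follow different sequences of spectral gaps, and only $(d-1)^p$
sequences exist. In the same range, the normalized iteration is topologically
mixing, and we find the exact exponential order of the probability of slow
convergence. For a uniformly random start in any ball and any sufficiently
small $\rho>0$, the relative gradient norm after $k$ cycles is at least
$\rho^{mk}$ with probability $((d-1)/(2m-1))^k$, up to a factor polynomial
in $k$.
\end{abstract}

\section{Introduction}

Cyclic steepest descent (CSD) performs one exact line search every $m$ updates
and keeps the stepsize fixed in between. It is one of the gradient methods with
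retards of Friedlander, Mart\'inez, Molina, and Raydan~\cite{fmmr}. A
simplified model of Dai and Fletcher~\cite{df} predicts superlinear convergence
on quadratics in $n<2m$ variables; see also~\cite{dai}. Gu~\cite{gu} proved
doubly exponential convergence from almost every initial point when the number
$d$ of distinct eigenvalues is less than $2m$. Li and Wang~\cite{lw} showed
that exceptions exist. Besides the balanced zigzag on two eigendirections, they
found a full-support orbit of period two for
$A=\operatorname{diag}(1,2,3)$ and $m=2$. We ask how far this second example
extends.

Theorem~\ref{thm:periodic} extends it to every Hessian and cycle length with
$3\le d<2m$, every nonempty open set of initial points, and every sufficiently
large period. An orbit is coded by the spectral gaps that contain its
reciprocal stepsizes. Of the $(d-1)^p$ codes of length $p$, a proportion tending
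to one is realized by full-support periodic orbits, and a proportion bounded
away from zero is realized within each open set. The orbits come from a
fixed-point theorem and are not given in closed form.

Theorem~\ref{thm:random} is a lower bound for random initial points, also for
$3\le d<2m$. In every ball, the fraction of starts that have made only linear
progress after $k$ cycles is at least a constant times $((d-1)/(2m-1))^k$.
Gu's volume method gives a matching upper bound up to a polynomial factor, so
the exponent is exact. It does not depend on the positions of the eigenvalues
or on the ball.

Several ingredients come from earlier work. The study of normalized spectral
weights goes back to Akaike~\cite{akaike}. The inverse branches and the constant
Jacobian in Lemma~\ref{lem:gu} are due to Gu~\cite{gu}, as is the idea of
discarding thin bands around resonances. Our matrices $B_j$ invert the
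simplified recurrence of Dai and Fletcher. The two-component recurrence with
multiplier $1-2m$ appears in~\cite{sld,lw2}, and contraction on average is a
standard device for iterated random maps~\cite{diaconis}. Volume estimates alone
do not tell where preimages lie. The new step is to locate them: some inverse
branch carries any compact set into any given open set, and most long branches
carry it into a fixed bounded region.

An earlier periodic CSD orbit, in five dimensions, was given by Dai, Hager,
Schittkowski, and Zhang~\cite[Section~3.3]{dhsz}. Van den Doel and
Ascher~\cite{vda} reported numerical evidence that lagged gradient methods are
chaotic. For CSD with $3\le d<2m$, Theorem~\ref{thm:periodic} proves chaos in
Devaney's sense. Two neighboring problems behave differently. For $d=2$ and
$m\ge2$, the exceptions form a single cone~\cite{lw2}. For the
three-dimensional Barzilai--Borwein method with distinct, unequally spaced
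eigenvalues, there is a nonempty open set of superlinear starts~\cite{gubb};
that paper also uses a sum of logarithmic depths like our $L$. By
Theorem~\ref{thm:periodic}, CSD has no such open set when $3\le d<2m$.

Section~\ref{sec:csd} introduces the normalized iteration and its basic
estimates. Section~\ref{sec:main} derives both theorems from two propositions
and then proves those propositions. Section~\ref{sec:end} concludes.

\section{Cyclic Steepest Descent}\label{sec:csd}

Consider $f(x)=\frac12x^{\trans}Ax-c^{\trans}x$ on $\R^n$ with
$A=A^{\trans}\succ0$, and put $g_k=Ax_k-c$ and $e_k=A^{-1}g_k$. As long as the
gradient is nonzero, cycle $k$ of CSD consists of
\[
 \mu_k=\frac{g_{mk}^{\trans}Ag_{mk}}{g_{mk}^{\trans}g_{mk}},\qquad
 x_{j+1}=x_j-\mu_k^{-1}g_j\quad(mk\le j<m(k+1)).
\]
Let $\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues of $A$, with
spectral projectors $P_i$. Except in Remark~\ref{rem:range}, we assume
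$3\le d<2m$. Write
\[
 r=d-1,\qquad q=2m-1,\qquad \theta=r/q<1,\qquad [r]=\{1,\dots,r\}.
\]
Scaling $f$ does not change the iterates, so we take $\lambda_d-\lambda_1=1$.
Let $\gamma=\min_i(\lambda_{i+1}-\lambda_i)$. Unless stated otherwise,
constants depend only on the spectrum and $m$.

A gradient $g$ has \emph{full support} if all $P_ig\ne0$. Its \emph{state} is
then
\[
 y=(\log\norm{P_ig}^2)_{i=1}^d\in Y:=\R^d/\R(1,\dots,1).
\]
The map from $x_0$ to its state is a smooth submersion on the open dense set of
full-support points. Put $w_i(y)=e^{y_i}/\sum_le^{y_l}$ and
$\mu(y)=\sum_i\lambda_iw_i(y)$. A state is \emph{nonresonant} if $\mu(y)$ is not
an eigenvalue. One cycle maps it to
\begin{equation}\label{eq:T}
 (Ty)_i=y_i+2m\log|\lambda_i-\mu(y)|.
\end{equation}
We also use \eqref{eq:T} for representatives in $\R^d$. Let $\nu$ be Lebesgue
measure in the coordinates $(y_t-y_i)_{i\ne t}$; it does not depend on $t$.

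\begin{lemma}[Inverse branches; Gu {\cite[Lemma~5.1]{gu}}]\label{lem:gu}
For $j\in[r]$, the map $T$ is a diffeomorphism from
$\{\lambda_j<\mu<\lambda_{j+1}\}$ onto $Y$, with Jacobian determinant $-q$. If
$\Phi_j$ is its inverse, then $\mu(\Phi_jz)$ is the unique root in
$(\lambda_j,\lambda_{j+1})$ of
\begin{equation}\label{eq:root}
 \sum_i e^{z_i}(\lambda_i-\mu)^{-q}=0.
\end{equation}
\end{lemma}

Indeed, \eqref{eq:root} restates $\sum_ie^{y_i}(\lambda_i-\mu)=0$, and its left
side increases from $-\infty$ to $+\infty$ on each gap. The derivative of $T$ is
a rank-one perturbation of the identity, and
$\partial\mu/\partial y_i=w_i(\lambda_i-\mu)$ gives the determinant $1-2m$.

The \emph{itinerary} of an orbit $y^k=T^ky^0$ is the sequence
$\omega_k\in[r]$ with $\lambda_{\omega_k}<\mu(y^k)<\lambda_{\omega_k+1}$. For a
word $\omega=\omega_0\cdots\omega_{k-1}$, put
$\Phi_\omega=\Phi_{\omega_0}\circ\dots\circ\Phi_{\omega_{k-1}}$. Thus
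$\Phi_\omega z$ is the unique state that reaches $z$ with itinerary $\omega$.
For measurable $V,W\subset Y$, a change of variables gives
\begin{equation}\label{eq:cov}
 \nu(V\cap T^{-k}W)=q^{-k}\int_W\#\{\omega\in[r]^k:\Phi_\omega z\in V\}\,d\nu(z),
 \qquad \nu(T^{-k}W)=\theta^k\nu(W).
\end{equation}

The \emph{depths} of a state are $h_i(y)=\max_ly_l-y_i$, and a \emph{leader} is
an index $t$ of depth zero. The other depths form a vector $u(y)\in\R_+^r$,
defined up to order. We write $|\cdot|$ for the $\ell^1$ norm on $\R^r$ and set
\[
 L(y)=|u(y)|=d\max_iy_i-\sum_iy_i,\qquad a(y)=\min u(y),\qquad
 D(y)=-\log\min_i|\lambda_i-\mu(y)|\ge0.
\]
The sets $K_R=\{L\le R\}$ are compact and convex. Let $\mu^{(l)}(y)$ be the
weighted mean of the eigenvalues with index $l$ deleted, and let
$\delta(y)=\min_l|\mu^{(l)}(y)-\lambda_l|$. Since
\begin{equation}\label{eq:split}
 \mu-\lambda_l=(1-w_l)(\mu^{(l)}-\lambda_l),
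\end{equation}
a state is nonresonant exactly when $\delta>0$. Finally, put
\[
 G_k=\{y\in K_{k^2}:\ \delta(T^jy)\ge e^{-k^2}\text{ for }0\le j<k\}.
\]

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $y$ be nonresonant with leader $t$, and let $z=Ty$ and $a=a(y)$.
\begin{enumerate}
\item[(a)] $L(z)\ge L(y)+D(y)-C_1$, where $C_1=d\log d+2md\log(2/\gamma)$.
\item[(b)] If $E\ge1$ and $\delta(y)\ge e^{-E}$, then
$\max z=\max y-a+O(E)$ and
\[
 h_t(z)=qa+O(E),\qquad h_l(z)=h_l(y)-a+O(E)\quad(l\ne t).
\]
\item[(c)] $\nu(K_{k^2}\setminus G_k)\le e^{-k^2+O(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{-a}/d\le1-w_t\le de^{-a}$, and $1-w_l\ge1/2$ for $l\ne t$. By
\eqref{eq:split}, $|\mu-\lambda_t|\le de^{-a}$, so $a\le D+\log d$.

(a) In \eqref{eq:T}, the coordinate of the eigenvalue nearest to $\mu$ falls by
$2mD$. Every other coordinate falls by an amount in $[0,2m\log(2/\gamma)]$.
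Hence the sum falls by at least $2mD$, and the maximum by at most
$a+2m\log(2/\gamma)$. This gives $L(z)\ge L(y)+(2m-d)D-C_1$, and $2m-d\ge1$.

(b) By \eqref{eq:split}, $z_t=y_t-2ma+O(E)$ and $z_l=y_l+O(E)$ for $l\ne t$.
The three formulas follow.

(c) Along a line $s\mapsto y+s(\lambda_1,\dots,\lambda_d)$, the derivative of
$\mu^{(l)}$ is the variance of the distribution with index $l$ deleted. This
variance is nonnegative, and it is at least $\gamma^2/4$ wherever
$|\mu^{(l)}-\lambda_l|\le\gamma/2$. So, for $\varepsilon\le\gamma/2$, the set
$\{\delta<\varepsilon\}$ meets each such line in measure $O(\varepsilon)$, and
$\nu(K_R\cap\{\delta<\varepsilon\})=O(R^{r-1}\varepsilon)$. Until
$\delta\ge e^{-k^2}$ first fails, (b) gives $L(Ty)\le C(L(y)+k^2)$. For
$y\in K_{k^2}\setminus G_k$, the first failure therefore occurs in $K_R$ with
$R=e^{O(k)}$. Sum over the time of that failure using \eqref{eq:cov}.
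\end{proof}

Set $\rho_0=e^{-C_1}/\lambda_d\in(0,1)$. The \emph{root factor} of an orbit is
$\limsup_k\norm{e_k}^{1/k}$, and $R$-superlinear convergence means that it is
zero.

\section{Counterexamples in Every Open Set}\label{sec:main}

\subsection{The Periodic Obstruction}

\begin{theorem}[Dense full-support periodic counterexamples]\label{thm:periodic}
Let $3\le d<2m$, and let $\mathcal U\subset\R^n$ be open and nonempty.
\begin{enumerate}
\item[(i)] There is $\chi=\chi(A,c,m,\mathcal U)>0$ such that, for every
sufficiently large $p$, the set $\mathcal U$ contains at least $\chi(d-1)^p$
initial points with pairwise different itineraries and the following
properties. Every gradient has full support, the sequences $(y^k)$ and $(\mu_k)$
have least period $p$, and
\begin{equation}\label{eq:periodic}
 \norm{e_{k+mp}}=\rho^{mp}\norm{e_k},\qquad e_{k+2mp}=\rho^{2mp}e_k
 \qquad(k\ge0)
\end{equation}
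for some $\rho\in[\rho_0,1)$ depending on the orbit. In particular, the root
factor is $\rho>0$.
\item[(ii)] The proportion of words $\omega\in[r]^p$ for which
$\omega\omega\cdots$ is the itinerary of a state with $T^py=y$ tends to one as
$p\to\infty$.
\item[(iii)] For every $z\in Y$ and every sufficiently large $k$, some
$x_0\in\mathcal U$ has state exactly $z$ after $k$ cycles.
\end{enumerate}
\end{theorem}

By (i) and (iii), on the set of states whose whole orbit is nonresonant, $T$ has
dense periodic points and is topologically mixing. It is therefore chaotic in
Devaney's sense~\cite{banks}.

The theorem rests on two propositions, proved in Sections~\ref{sec:steer}
and~\ref{sec:rec}. Compact sets are understood to be nonempty.

\begin{proposition}[Steering]\label{prop:steer}
Let $3\le d<2m$. For every compact $K\subset Y$ and nonempty open $U\subset Y$,
some word $\omega$ satisfies $\Phi_\omega(K)\subset U$.
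\end{proposition}

\begin{proposition}[Recurrence]\label{prop:rec}
Let $3\le d<2m$. There is a constant $C_2$ such that, for every compact
$K\subset Y$ and all $k\ge k(K)$,
\[
 \bar L_k:=r^{-k}\sum_{\omega\in[r]^k}\max_{z\in K}L(\Phi_\omega z)\le C_2.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Let $U\subset Y$ be open and nonempty, and choose a word $\alpha$ with
$\Phi_\alpha(K_{2C_2})\subset U$. By Markov's inequality, at least half of the
words of each large length carry a given compact set into $K_{2C_2}$. Prefixing
them with $\alpha$ gives a constant $\chi_U>0$ such that, for every compact $K$,
\begin{equation}\label{eq:count}
 \#\{\omega\in[r]^k:\Phi_\omega(K)\subset U\}\ge\chi_Ur^k
 \qquad(k\ge k(U,K)).
\end{equation}
Now let $U$ be an open ball consisting of states of points of $\mathcal U$.
Taking $K=\{z\}$ proves (iii).

For (i), take $K=\overline U$ and $k=p$. By Brouwer's theorem, $\Phi_\omega$ has
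a fixed point $y\in U$ for each word counted in \eqref{eq:count}. Its orbit is
nonresonant, satisfies $T^py=y$, and has itinerary $\omega\omega\cdots$. At most
$2r^{p/2}$ words are powers of shorter words. For all other words, both $(y^k)$
and $(\mu_k)$ have least period $p$. Since $r\ge2$, at least $\chi_Ur^p/2$ words
remain for large $p$.

Choose $x_0\in\mathcal U$ with state $y$, and put
$\Pi(\lambda)=\prod_{k<p}(1-\lambda/\mu_k)$. The identity $T^py=y$ says that the
numbers $|\Pi(\lambda_i)|$ have a common value $\rho^p>0$. Any $mp$ consecutive
updates multiply the error by $\Pi(A)^m$, which proves \eqref{eq:periodic}. Each
factor of $\Pi(\lambda_1)$ lies in $[e^{-D(y^k)}/\lambda_d,1)$. Summing
Lemma~\ref{lem:basic}(a) over a period gives $\sum_{k<p}D(y^k)\le C_1p$. Hence
$\rho_0\le\rho<1$.

For (ii), fix $R>0$. By Proposition~\ref{prop:rec}, for large $p$ a proportion at
least $1-C_2/R$ of the words carry $K_R$ into itself. Apply Brouwer's theorem and
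let $R\to\infty$.
\end{proof}

\subsection{The Obstruction for Random Initial Points}

\begin{theorem}[Exact exponent of slow convergence]\label{thm:random}
Let $3\le d<2m$ and $0<\rho<\rho_0$, and let $x_0$ be uniformly distributed on a
ball in $\R^n$. There are $\chi,C>0$, depending on $A,c,m,\rho$ and the ball,
such that for all large $k$
\[
 \chi\Bigl(\frac{d-1}{2m-1}\Bigr)^k
 \le\Pr\bigl(\norm{g_{mk}}\ge\rho^{mk}\norm{g_0}\bigr)
 \le Ck^{3(d-1)}\Bigl(\frac{d-1}{2m-1}\Bigr)^k.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The state map is a submersion, so the density of $y^0$ with respect to $\nu$ has
a positive lower bound on some ball $U$. By \eqref{eq:cov} and \eqref{eq:count},
$\nu(U\cap T^{-k}K_1)\ge\chi_U\nu(K_1)\theta^k$ for large $k$. On this set,
Lemma~\ref{lem:basic}(a) gives $\sum_{j<k}D(y^j)\le C_1k+1$. Hence
\[
 \frac{\norm{g_{mk}}}{\norm{g_0}}
 \ge\prod_{j<k}\Bigl(\frac{e^{-D(y^j)}}{\lambda_d}\Bigr)^m
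 \ge e^{-m}\rho_0^{mk}\ge\rho^{mk}
\]
for large $k$, which proves the lower bound.

The upper bound follows the method of~\cite[Section~7]{gu}. The direction of
$g_0$ has a bounded density on the sphere. For a uniform direction, the weights
have the Dirichlet distribution with parameters $n_i/2$, where
$n_i=\operatorname{rank}P_i$. The $\nu$-density of $y^0$ is therefore at most
$C\prod_iw_i^{n_i/2}\le Ce^{-L/2}$. With Lemma~\ref{lem:basic}(c), this gives
$\Pr(y^0\notin G_k)\le e^{-k^2/3}$ for large $k$. On $G_k$,
Lemma~\ref{lem:basic}(b) yields
\[
 2\log\frac{\norm{g_{mk}}}{\norm{g_0}}=-\sum_{j<k}a(y^j)+O(k^3),\qquad
 L(y^k)\le C\sum_{j<k}a(y^j)+O(k^3).
\]
On $G_k$, the event in question thus forces $L(y^k)=O(k^3)$. By \eqref{eq:cov},
this has probability $O(k^{3r}\theta^k)$.
\end{proof}

\subsection{Steering into an Open Set}\label{sec:steer}

We first find an orbit from $U$ along which the inverse branches become almost
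affine. We then send $K$ far out along a fixed ray and pull it back along that
orbit. The pullback erases the direction of the ray, so only a length has to be
matched.

For $j\in[r]$, define the nonnegative $r\times r$ matrix $B_j$ by
\[
 (B_ju)_j=u_j/q,\qquad (B_ju)_l=u_l+u_j/q\quad(l\ne j).
\]
Write $B_\tau=B_{\tau_0}\cdots B_{\tau_{k-1}}$, and define $\kappa>0$ by
$e^{-2\kappa}=1+1/q-1/r$.

\begin{lemma}[Products of the model matrices]\label{lem:matrix}
For $M=B_\tau$, let $s_1,\dots,s_r$ be the column sums. Put $s=\sum_ls_l$,
$\|M\|=\max_ls_l$, and $Q(M)=s/\prod_ls_l$.
\begin{enumerate}
\item[(a)] $s/q\le s_l\le1$ for all $l$. For $u\ge0$, we have
$|MB_ju|\le|Mu|$ and $\|M\|\,|u|\le q|Mu|$.
\item[(b)] $q^{-k}\sum_{\tau\in[r]^k}Q(B_\tau)\le re^{-2\kappa k}$.
\item[(c)] If every letter occurs infinitely often in $\tau_0\tau_1\cdots$, then
the diameter of the convex hull of the $\ell^1$-normalized columns of
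$B_{\tau_0}\cdots B_{\tau_{k-1}}$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing from $M$ to $MB_j$ replaces column $j$ by $1/q$ times the sum of all the
columns.

(a) The bounds on $s_l$ hold for $M=I$, since $r<q$. If they hold for $M$, then
$s_j$ decreases to $s/q$, the other column sums are unchanged, and the total does
not increase. So they hold for $MB_j$. The other two claims follow from
$|Mu|=\sum_ls_lu_l$.

(b) We have $Q(I)=r$ and, by the Cauchy--Schwarz inequality,
\[
 \frac1q\sum_jQ(MB_j)
 =Q(M)\sum_j\frac{s_j}s\Bigl(1+\frac1q-\frac{s_j}s\Bigr)\le e^{-2\kappa}Q(M).
\]

(c) Each new normalized column is a convex combination of the current ones, with
weights $s_l/s\ge1/q$. So the hulls are nested. Let $H$ be the hull at some time,
and continue until every letter has occurred. Let $j$ be the last letter to make
its first appearance. The normalized column $j$ keeps a fixed value $v$ until the
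final step. Hence every column produced in this stretch lies in $v/q+(1-1/q)H$,
and the diameter shrinks by at least the factor $1-1/q$.
\end{proof}

\begin{lemma}[Separation of the leader]\label{lem:sep}
For $\nu$-almost every $y$, the orbit is nonresonant and
$a(T^ky)\ge e^{\kappa k}$ for all large $k$.
\end{lemma}

\begin{proof}
Fix $z\in Y$, an ordering of $u(z)$, and $E\ge1$. Let $\mathcal P(z)$ be the set
of preimages $y$ of $z$ with $\delta(y)\ge e^{-E}$. We claim that its elements
can be given distinct letters $j(y)\in[r]$ so that, up to order,
\begin{equation}\label{eq:compare}
 u(y)=B_{j(y)}u(z)+O(E)\qquad\text{or}\qquad u(y)=u(z)+O(E).
\end{equation}

Let $C_0$ be a large constant. Suppose that $y\in\mathcal P(z)$ has leader $t$
and $a(y)>C_0E$. By Lemma~\ref{lem:basic}(b), $h_t(z)>0$ and
$h_l(y)=h_l(z)+h_t(z)/q+O(E)$ for $l\ne t$. This is the first alternative, with
$j(y)$ the position of the index $t$ in $u(z)$.

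Two such preimages $y,y^*$ cannot have the same leader $t$. Otherwise their means
$\mu,\mu^*$ would lie within $de^{-C_0}<\gamma/2$ of $\lambda_t$. Being in
different gaps, they would lie on opposite sides of it. Say
$\varepsilon=|\mu-\lambda_t|\ge|\mu^*-\lambda_t|$, and put
$H(\xi)=\sum_{l\ne t}e^{z_l}(\lambda_l-\xi)^{-q}$. By \eqref{eq:root}, $H(\mu)$
and $H(\mu^*)$ have opposite signs, and
\[
 e^{z_t}\varepsilon^{-q}=|H(\mu)|\le|H(\mu)-H(\mu^*)|
 \le C\varepsilon\max_{l\ne t}e^{z_l}.
\]
By \eqref{eq:T}, $e^{y_t}=e^{z_t}\varepsilon^{-q-1}$ and $z_l\le y_l$. Thus
$a(y)\le\log C$, which is impossible for large $C_0$.

The preimages with $a(y)\le C_0E$ satisfy the second alternative, by
Lemma~\ref{lem:basic}(b). Since $\#\mathcal P(z)\le r$, they can be given unused
letters. This proves the claim.

Fix $k$, take $E=k^2$, and define on $\R_+^r$
\[
 \phi_i(u)=\sum_{\tau\in[r]^i}\exp(-k^{-3}|B_\tau u|)\qquad(0\le i\le k).
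\]
These functions are invariant under permutations of the coordinates, and
$\phi_{i+1}(u)=\sum_j\phi_i(B_ju)$. By Lemma~\ref{lem:matrix}(a), we have
$\phi_i(u)\le\phi_i(B_ju)$, and $\log\phi_i$ is $k^{-3}$-Lipschitz. Hence
\eqref{eq:compare} gives
\[
 \sum_{y\in\mathcal P(z)}\phi_i(u(y))\le e^{C/k}\phi_{i+1}(u(z)).
\]
Iterate this $k$ times. Since $\phi_0(u(y))\ge e^{-1}$ on $G_k$, we obtain
\[
 \#\{\omega\in[r]^k:\Phi_\omega z\in G_k\}\le C\phi_k(u(z)).
\]
The integral of $\exp(-k^{-3}|B_\tau u|)$ over $\{u\ge0:\min u\le R\}$ is at most
$Rk^{3(r-1)}Q(B_\tau)$. The space $Y$ is covered by $d$ orthants, one for each
leader. So \eqref{eq:cov} and Lemma~\ref{lem:matrix}(b) give
\[
 \nu\{y\in G_k:a(T^ky)\le e^{\kappa k}\}\le Ck^{3(r-1)}e^{-\kappa k}.
\]
This bound and that of Lemma~\ref{lem:basic}(c) are summable in $k$. Every state
lies in $K_{k^2}$ for large $k$, so the Borel--Cantelli lemma finishes the proof.
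\end{proof}

\begin{lemma}[Almost affine branches]\label{lem:affine}
There is $a_0>0$ with the following property. Let $z$ have leader $t$ and
$a(z)\ge a_0$. For $i\ne t$, put $j=i$ if $i<t$, and $j=i-1$ if $i>t$. Then
$y=\Phi_jz$ has the unique leader $i$, and for $l\ne i$
\begin{equation}\label{eq:affine}
 y_i-y_l=h_l(z)+\frac{h_i(z)}q
 +2m\log\frac{|\lambda_l-\lambda_i|}{|\lambda_t-\lambda_i|}+O(e^{-a(z)/q}).
\end{equation}
Moreover, the derivative of $\Phi_j$ at $z$ is $O(1)$.
\end{lemma}

\begin{proof}
Normalize $z_t=0$, and put $\Delta=|\lambda_t-\lambda_i|$. Gap $j$ adjoins
$\lambda_i$ on the side facing $\lambda_t$. For $\mu$ in this gap with
$\varepsilon=|\mu-\lambda_i|\le\gamma/2$, equation \eqref{eq:root} reads
\[
 e^{z_i}\varepsilon^{-q}=\Delta^{-q}\bigl(1+O(\varepsilon+e^{-a(z)})\bigr).
\]
For large $a_0$, the difference of the two sides changes sign between
$\varepsilon=\frac12\Delta e^{z_i/q}$ and $\varepsilon=2\Delta e^{z_i/q}$. The
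unique root therefore lies there, and it satisfies
$\varepsilon=\Delta e^{-h_i(z)/q}(1+O(e^{-a(z)/q}))$. Substitution into
$y_l=z_l-2m\log|\lambda_l-\mu|$ gives \eqref{eq:affine}, whose right side is
positive for large $a_0$.

By \eqref{eq:affine}, $w_l(y)=O(\varepsilon)$ for $l\ne i$. Differentiating
\eqref{eq:root} gives
$\partial\mu/\partial z_l=-w_l(y)(\lambda_l-\mu)/q=O(\varepsilon)$ for every $l$.
Since $|\lambda_l-\mu|\ge\varepsilon$ for every $l$, the derivative of $\Phi_j$
is bounded.
\end{proof}

\begin{lemma}[Escape along a ray]\label{lem:ray}
There are $v_1,\dots,v_r>0$ such that $y=\Phi_r\Phi_1^Jz$ satisfies
$y_d-y_l=J(v_l+o(1))$ for $l\in[r]$ as $J\to\infty$, uniformly for $z$ in compact
sets.
\end{lemma}

\begin{proof}
Put $z^J=\Phi_1^Jz$ and $\mu_J=\mu(z^J)\in(\lambda_1,\lambda_2)$ for $J\ge1$. All
limits below are uniform on compact sets. For $l\ge3$, the $J$th step increases
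$z_2-z_l$ by
\begin{equation}\label{eq:drift}
 2m\log\frac{\lambda_l-\mu_J}{\lambda_2-\mu_J}\ge2m\log(1+\gamma).
\end{equation}
In \eqref{eq:root}, the terms with $l\ge3$ thus become negligible relative to the
term with $l=2$. With $\zeta_J=z_1^J-z_2^J$ and
$\xi_J=\log((\lambda_2-\mu_J)/(\mu_J-\lambda_1))$, we get
\[
 \zeta_{J-1}=-q\xi_J+o(1),\qquad
 \zeta_J=\zeta_{J-1}+2m\xi_J=-\zeta_{J-1}/q+o(1).
\]
Hence $\zeta_J\to0$ and $\mu_J\to(\lambda_1+\lambda_2)/2$. By \eqref{eq:drift},
$h_l(z^J)/J$ has a limit $h_l^*$, with $h_1^*=h_2^*=0$ and $h_l^*>0$ for $l\ge3$.
In particular $h_d^*>0$, because $d\ge3$.

Normalize $\max z^J=0$, and put $\mu=\mu(\Phi_rz^J)$ and
$\varepsilon=\lambda_d-\mu$. For large $J$, equation \eqref{eq:root} gives
\[
 e^{z_d^J}\varepsilon^{-q}=\sum_{l<d}e^{z_l^J}(\mu-\lambda_l)^{-q}\ge1.
\]
So $\varepsilon\to0$. The sum is then bounded, and
$\log\varepsilon=-h_d(z^J)/q+O(1)$. It follows that
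$y_d-y_l=h_l(z^J)+h_d(z^J)/q+O(1)$. Take $v_l=h_l^*+h_d^*/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
\emph{A reference orbit.} By Lemma~\ref{lem:sep}, there are $y^0\in U$ and
$k_1\ge1$ such that the orbit $(y^k)$ is nonresonant and
$a(y^k)\ge e^{\kappa k}\ge a_0+1$ for $k\ge k_1$. Let $(\omega_k)$ be its
itinerary and $t_k$ the leader of $y^k$. In this proof, constants may depend on
the orbit and on $k_1$.

The correspondence $i\mapsto j$ in Lemma~\ref{lem:affine} is a bijection onto
$[r]$. So, for $k\ge k_1$, the branch $\Phi_{\omega_k}$ is the one with
$t=t_{k+1}$ and $i=t_k\ne t_{k+1}$. At time $k$, use the linear coordinates
$(y_{t_k}-y_l)_{l\ne t_k}$ on $Y$. Order them recursively: if the index $t_{k+1}$
has position $\tau_k$ at time $k$, then $t_k$ takes that position at time $k+1$,
and the other indices keep theirs. In these coordinates, $\Phi_{\omega_k}$
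becomes a map $F_k$ with
\begin{equation}\label{eq:F}
 F_k(u)=B_{\tau_k}u+b_k+O(e^{-\min u/q})\quad\text{for }\min u\ge a_0,
\end{equation}
where $b_k=O(1)$ does not depend on $u$. On this convex region, the maps $F_k$
have a common Lipschitz constant $\Lambda\ge1$.

Let $u^k$ be the coordinate vector of $y^k$. By continuity up to time $k_1$ and
the Lipschitz bound afterwards, there is $\varepsilon_0\in(0,1)$ such that, for
all $k\ge k_1$,
\begin{equation}\label{eq:ball}
 \Phi_{\omega_0\cdots\omega_{k-1}}\text{ maps }
 \{u:|u-u^k|<\varepsilon_0\Lambda^{-k}\}\text{ into }U.
\end{equation}

\emph{The linear part.} Put $M_{k,N}=B_{\tau_k}\cdots B_{\tau_{N-1}}$ for
$k_1\le k\le N$. Iterating \eqref{eq:F} gives
\begin{equation}\label{eq:unroll}
 |u^k-M_{k,N}u^N|\le C\sum_{j=k}^{N-1}\|M_{k,j}\|\le CN.
\end{equation}
Also $|u^{k+1}|\le q(|u^k|+C)$, so $|u^k|\le e^{Ck}$. By
Lemma~\ref{lem:matrix}(a),
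\[
 \|M_{k,N}\|\le\min\{1,\ q(e^{Ck}+CN)e^{-\kappa N}\}.
\]
The sum of these bounds over $N\ge k$ is $O(k)$. Thus \eqref{eq:unroll} improves
to
\begin{equation}\label{eq:Ok}
 |u^k-M_{k,N}u^N|\le Ck\qquad\text{for all }N\ge k.
\end{equation}
Furthermore, $\|M_{k,N}\|\to0$ as $N\to\infty$ for each $k$. A letter that is
never used after time $k$ would leave a column with sum one, so every letter
occurs infinitely often in $(\tau_k)$. It follows that $t_N=d$ for infinitely
many $N$: otherwise the position of the index $d$ would eventually never be used.

\emph{Shadowing.} Let $v$ be as in Lemma~\ref{lem:ray}, and put
\[
 \sigma=\frac{\min v}{2q|v|}<1,\qquad
 \eta_k=C'\sum_{j>k}\exp\Bigl(-\frac{\sigma e^{\kappa j}}{2q}\Bigr),
\]
where $C'>0$ is twice the constant in the error term of \eqref{eq:F}. We claim
that the following holds if $k_0\ge k_1$ is large enough. Whenever $N>k_0$ and
$\tilde u^N\ge\sigma u^N$ coordinatewise, the backward orbit
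$\tilde u^k=F_k(\tilde u^{k+1})$ satisfies, for $k_0\le k\le N$,
\begin{equation}\label{eq:shadow}
 \min\tilde u^k\ge\tfrac12\sigma e^{\kappa k}\ge a_0,\qquad
 |\tilde u^k-u^k-M_{k,N}(\tilde u^N-u^N)|\le\eta_k.
\end{equation}
Both bounds hold at $k=N$. Suppose that the first holds at times $k+1,\dots,N$.
Apply \eqref{eq:F} to both orbits and subtract. The vectors $b_j$ cancel and
$\|M_{k,j}\|\le1$, which gives the second bound at time $k$. Then, coordinatewise
and by \eqref{eq:Ok},
\[
 \tilde u^k\ge u^k-(1-\sigma)M_{k,N}u^N-\eta_k\ge\sigma u^k-Ck-\eta_k.
\]
For large $k_0$, this gives the first bound at time $k$, and the claim follows.
Since $\eta_k$ decays doubly exponentially, we can fix $k_0$ so that also
$2\eta_{k_0}<\varepsilon_0\Lambda^{-k_0}$.

\emph{Matching the length.} Let $N\to\infty$ through times with $t_N=d$. Write
$M=M_{k_0,N}$, let $v^N$ be $v$ in the coordinate order of time $N$, and put
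\[
 J_N=\bigl\lceil|Mu^N|/|Mv^N|\bigr\rceil.
\]
By Lemma~\ref{lem:matrix}(a), $J_N\ge|u^N|/(q|v|)\to\infty$. By
Lemma~\ref{lem:ray}, the points of $\Phi_r\Phi_1^{J_N}(K)$ have coordinates
$\tilde u^N=J_N(v^N+o(1))$, uniformly. For large $N$ they satisfy
$\min\tilde u^N\ge\sigma|u^N|$, so \eqref{eq:shadow} applies to them.

Since $v>0$ and $M\ge0$, we have $|M\tilde u^N|=(1+o(1))|Mu^N|$, and $|Mu^N|$ is
bounded by \eqref{eq:Ok}. After normalization, both $M\tilde u^N$ and $Mu^N$ lie
in the hull of Lemma~\ref{lem:matrix}(c), whose diameter tends to zero. Hence
$|M(\tilde u^N-u^N)|\to0$ uniformly. For large $N$, \eqref{eq:shadow} now gives
$|\tilde u^{k_0}-u^{k_0}|\le2\eta_{k_0}$. By \eqref{eq:ball},
\[
 \Phi_{\omega_0\cdots\omega_{N-1}}\Phi_r\Phi_1^{J_N}(K)\subset U.\qedhere
\]
\end{proof}

\subsection{Recurrence of Most Branches}\label{sec:rec}

We construct one finite itinerary that no orbit can follow while a spectral
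component stays negligible. The delicate case is that of an eigenvalue at the
midpoint of two others, as in $\operatorname{diag}(1,2,3)$.

\begin{lemma}[A word that involves every component]\label{lem:word}
There are a word $\omega^*$, of length $N^*$, and a constant $C_3$ such that every
orbit segment with itinerary $\omega^*$ satisfies
$L(y^0)\le C_3\bigl(1+\sum_{k<N^*}D(y^k)\bigr)$.
\end{lemma}

\begin{proof}
For a segment $y^0,\dots,y^{N-1}$, write $S=1+\sum_{k<N}D(y^k)$. One cycle changes
each depth by at most $2mD$. It therefore suffices to find, for each index $i$, a
word along which $\min_kh_i(y^k)\le CS$, and then to concatenate these words.
Every nonresonant state satisfies
\begin{equation}\label{eq:balance}
 \sum_{\lambda_l<\mu}w_l(\mu-\lambda_l)=\sum_{\lambda_l>\mu}w_l(\lambda_l-\mu)
 =\frac12\sum_lw_l|\lambda_l-\mu|\ge\frac12e^{-D}.
\end{equation}
In gap $1$ this gives $h_1\le D+\log2$, and in gap $r$ it gives $h_d\le D+\log2$.
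So one-letter words work for $i=1$ and $i=d$.

Let $1<i<d$, and consider the infinite repetition of the block $(i-1,i-1,i,i)$.
Suppose that none of its initial parts works. Then, for each $N$, some segment of
length $N$ follows this itinerary and has $h_i>NS$ throughout. Along it,
$w_ie^D\le e^{-N}$, so the term of index $i$ is negligible in \eqref{eq:balance}.
We let $N\to\infty$, passing to subsequences as needed.

\emph{Reduction to two dominant components.} Along the segment,
$\mu\in(\lambda_{i-1},\lambda_{i+1})$. If two different indices $l,l'$ lie on the
same side of $i$, then $y_l^k-y_{l'}^k$ is monotone in $k$, with increments of
modulus at least $2m\log(1+\gamma)$. It thus changes sign at most once, and it
lies in $[-\sqrt N,\sqrt N]$ only during $O(\sqrt N)$ consecutive times.
Consequently, there are a time interval $\mathcal I$ with length tending to
infinity and fixed indices $l_-<i<l_+$ with the following property. On
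$\mathcal I$, the weight of $l_\pm$ exceeds every other weight on its side of $i$
by the factor $e^{\sqrt N}$. Since
\[
 e^{y_l}|\lambda_l-\mu|=\exp\bigl((qy_l+(Ty)_l)/(2m)\bigr),
\]
the same two indices dominate the two sides of \eqref{eq:balance}, except
possibly at the last time of $\mathcal I$, which we discard. For
$\zeta_k=y^k_{l_-}-y^k_{l_+}$ and $\mu_k=\mu(y^k)$, we obtain, uniformly on
$\mathcal I$,
\[
 \zeta_k=\log\frac{\lambda_{l_+}-\mu_k}{\mu_k-\lambda_{l_-}}+o(1),\qquad
 \zeta_{k+1}=-q\zeta_k+o(1).
\]
At two consecutive letters $i-1$, both $\zeta_k$ and $\zeta_{k+1}$ are bounded
below, and hence $\zeta_k=O(1)$. Such a pair occurs among the last five times of
$\mathcal I$. Running the recurrence backward shows that $\zeta_k\to0$ at the
first $2d+2$ times of $\mathcal I$. Renumber these times as $k=0,\dots,2d+1$. At
each of them, $w_{l_\pm}\to1/2$ and $\mu_k\to(\lambda_{l_-}+\lambda_{l_+})/2$.
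Both gaps adjoining $\lambda_i$ occur, so this midpoint must equal $\lambda_i$.

\emph{The midpoint case.} Put $\varepsilon_k=\mu_k-\lambda_i\ne0$ and
$\bar\varepsilon=\max_{k\le2d+1}|\varepsilon_k|$, so that $\bar\varepsilon\to0$.
For $l\ne i$, put $\xi_l=\lambda_l-\lambda_i$ and
$\beta_l=(\xi_l/\xi_{l_+})^{2m}>0$; note that $\beta_{l_\pm}=1$. At time $k$, the
weights with $l\ne i$ are proportional to
\[
 W_l^k=w_l(y^0)\,\beta_l^k\prod_{j<k}(1-\varepsilon_j/\xi_l)^{2m}.
\]
Both $\sum_{l\ne i}W_l^k$ and $\sum_{l\ne i}w_l(y^0)\beta_l^k$ tend to one. By
\eqref{eq:split}, $(1+o(1))\varepsilon_k=\sum_{l\ne i}\xi_lW_l^k$. Expanding the
products to first order gives
\[
 \varepsilon_k+2m\sum_{j<k}\varepsilon_j
 =\sum_{l\ne i}\xi_lw_l(y^0)\beta_l^k+o(\bar\varepsilon).
\]
Divide by $\bar\varepsilon$, and pass to a limit
$\varepsilon_k/\bar\varepsilon\to\hat\varepsilon_k$. Then
$\max_k|\hat\varepsilon_k|=1$. The span of the vectors
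$(\beta_l^k)_{k\le2d+1}$ is closed, so it contains the sequence
$\hat\varepsilon_k+2m\sum_{j<k}\hat\varepsilon_j$. Taking differences shows that
$\hat\varepsilon_{k+1}+q\hat\varepsilon_k$ is a linear combination of the
$\beta_l^k$. Since $\beta_l\ne-q$, the sequence $\hat\varepsilon_k$ is a linear
combination of the $\beta_l^k$ and $(-q)^k$. Consequently,
\[
 \sum_{j=0}^d\pi_j\hat\varepsilon_{k+2j}=0\quad(k=0,1),\qquad\text{where}\quad
 \sum_{j=0}^d\pi_jX^j=(X-q^2)\prod_{l\ne i}(X-\beta_l^2).
\]
All roots of this polynomial are positive, so the $\pi_j$ are nonzero and
alternate in sign. By the choice of itinerary, the numbers
$\hat\varepsilon_{k+2j}$ alternate weakly in sign with $j$. The terms of each sum
therefore have a common weak sign, and they all vanish. This contradicts
$\max_k|\hat\varepsilon_k|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Summing Lemma~\ref{lem:basic}(a) over $N^*$ cycles gives
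\[
 L(y^{N^*})\ge L(y^0)+\sum_{k<N^*}D(y^k)-C_1N^*.
\]
Hence $L(\Phi_\omega z)\le L(z)+C$ for every word $\omega$ of length $N^*$ and
every $z\in Y$. For $\omega=\omega^*$, Lemma~\ref{lem:word} improves this to
\[
 L(\Phi_{\omega^*}z)\le\frac{C_3}{1+C_3}L(z)+C.
\]
Averaging over the first $N^*$ letters of a word yields
\[
 \bar L_{k+N^*}\le\Bigl(1-\frac{r^{-N^*}}{1+C_3}\Bigr)\bar L_k+C.
\]
Thus $\limsup_k\bar L_k\le C(1+C_3)r^{N^*}$ for every $K$, and any larger constant
serves as $C_2$.
\end{proof}

\begin{remark}[The range of $d$]\label{rem:range}
For $m\ge2$ and $d\ge2$, the counting property \eqref{eq:count} holds exactly when
$3\le d<2m$. If $d=2$, then $T$ multiplies $y_1-y_2$ by $-q$, so the balanced
state is the only periodic one. Now let $d\ge2m$. The argument for
Lemma~\ref{lem:gu} still applies, so the sets $\Phi_\omega(K)$, $\omega\in[r]^k$,
are disjoint and have measure $q^{-k}\nu(K)$. Then \eqref{eq:count} would give
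$\chi_U\nu(K)\le\nu(U)$ for every compact $K$, which is false for bounded $U$. We
do not know whether periodic states are dense when $d\ge2m\ge4$.
\end{remark}

\section{Conclusions}\label{sec:end}

The full-support counterexample of Li and Wang requires neither a special
spectrum nor a special region of initial points. Whenever $3\le d<2m$, every
initial point is a limit of exactly periodic, linearly convergent ones, with root
factors bounded away from zero. In this range, almost-everywhere superlinear
convergence cannot be strengthened to superlinear convergence throughout any
nonempty open set. Nor can sampling uniformly from a well-chosen ball improve the
factor $(d-1)/(2m-1)$ per cycle by which the probability in
Theorem~\ref{thm:random} decays.

\begin{thebibliography}{99}

\bibitem{akaike} H.~Akaike, On a successive transformation of probability
distribution and its application to the analysis of the optimum gradient method,
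\emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.

\bibitem{banks} J.~Banks, J.~Brooks, G.~Cairns, G.~Davis, and P.~Stacey, On
Devaney's definition of chaos, \emph{Amer. Math. Monthly} 99 (1992), 332--334.

\bibitem{dai} Y.-H.~Dai, An overview of nonlinear optimization, in
\emph{Proc. ICM 2022}, vol.~7, EMS Press, 2023, 5290--5313.

\bibitem{df} Y.-H.~Dai and R.~Fletcher, On the asymptotic behaviour of some new
gradient methods, \emph{Math. Program.} 103 (2005), 541--559.

\bibitem{dhsz} Y.-H.~Dai, W.~W.~Hager, K.~Schittkowski, and H.~Zhang, The cyclic
Barzilai--Borwein method for unconstrained optimization,
\emph{IMA J. Numer. Anal.} 26 (2006), 604--627.

\bibitem{diaconis} P.~Diaconis and D.~Freedman, Iterated random functions,
\emph{SIAM Rev.} 41 (1999), 45--76.

\bibitem{vda} K.~van den Doel and U.~Ascher, The chaotic nature of faster gradient
descent methods, \emph{J. Sci. Comput.} 51 (2012), 560--581.

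\bibitem{fmmr} A.~Friedlander, J.~M.~Mart\'inez, B.~Molina, and M.~Raydan, Gradient
method with retards and generalizations, \emph{SIAM J. Numer. Anal.} 36 (1998),
275--289.

\bibitem{gu} R.~Gu, Doubly exponential convergence of the cyclic steepest descent
method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800
(2026).

\bibitem{gubb} R.~Gu, Root-superlinear convergence of the three-dimensional
Barzilai--Borwein method and the choice of initial points, arXiv:2612.33496 (2026).

\bibitem{lw} Y.~Li and Q.~Wang, Counterexamples to $R$-superlinear convergence of
cyclic steepest descent, arXiv:2610.00939 (2026).

\bibitem{lw2} Y.~Li and Q.~Wang, Convergence of cyclic steepest descent for
quadratics with two distinct eigenvalues, arXiv:2610.15335 (2026).

\bibitem{sld} Y.~Shen, Q.-N.~Li, and Y.-H.~Dai, On the acceleration of gradient
methods: the triangle steepest descent method, arXiv:2501.16731v1 (2025).

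\end{thebibliography}

\end{document}
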